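# How Much Margin Does Clearance Buy? The Exponent 7/4 for Floating-Base Polyhedral Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned collision detector predicts from labeled examples whether a robot configuration meets an obstacle. Tubul, Tamar, Solovey and Salzman obtained guarantees for such detectors by converting a configuration-space clearance $\delta$ into a feature-space margin. Their margin is $\delta^{\Theta(d)}$ for a robot with $d$ degrees of freedom, and they asked whether other features can do better. We find the best possible conversion for polyhedral robots in three dimensions whose base can translate. For every such robot we construct a feature map, independent of the obstacles, with margin at least $\delta^{7/4+o(1)}$, whatever the number of joints. If the robot carries a thin rod, no obstacle-independent feature map guarantees a margin above $\delta^{7/4-o(1)}$. When clearance is measured in the workspace, both results also hold for a fixed base. The exponent comes from an equivalence, up to logarithmic factors, with the planar minimal distance problem that arises in the study of Heilbronn's triangle problem.

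## I. Introduction

Motion planners spend much of their time on collision detection (CD). A *learned collision detector* (LCD) replaces the geometric test with a classifier, often a Support Vector Machine (SVM) [2], [3]. Since a classifier can err, one wants to know how much training data makes it reliable.

Tubul et al. [1] approach this question through the *margin*. Suppose that all configurations of interest are at distance at least $\delta$ from the boundary of the free space, and put $n=\sqrt d/\delta$. They show that $n^d$ Gaussian features separate free from forbidden configurations with margin $\Omega(n^{-5d/8})$. They deduce that $O(\varepsilon^{-2}(n^{9d/4}+\log(1/\xi)))$ samples give error $\varepsilon$ with confidence $1-\xi$. They leave open whether a different feature map reduces the exponential dependence on $d$.

If the forbidden set may be any subset of the configuration space (C-space), this dependence is unavoidable, since $\Omega(\delta^{-d})$ separated configurations can be labeled at will. However, forbidden sets come from a known robot and unknown obstacles in $\mathbb R^3$. We therefore ask for the largest margin guaranteed by features that are tailored to the robot but chosen before the obstacles.

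For polyhedral robots with a translating base, the worst-case answer is
$$\gamma=\delta^{7/4+o(1)}.$$
We construct features that attain it for any number of joints. We also show that no feature map improves on it, even for a single free-flying rod. The exponent is not the one that dimension counting suggests: an obstacle map at resolution $\delta$ has only $O(\delta^{-3})$ bits, yet the quantity $\gamma^{-2}$ that governs margin bounds must be about $\delta^{-7/2}$.

We review earlier work (Sec. II) and the results we use (Sec. III), and then state our two theorems (Sec. IV). We derive their statistical consequences (Sec. V) and close with limitations (Sec. VI). Full proofs are in the appendix.

## II. Related Work

### A. Features for Collision Detection

Das and Yip introduced a kernel-based detector [2] and found experimentally that a kernel built on forward kinematics improves it [3]. Dynamic roadmaps [4] associate workspace voxels with the configurations that occupy them. Used as features, voxels give margin $\Omega(\delta^3)$ for a general body and $\Omega(\delta^2)$ for a rod, under workspace clearance. Indicators of C-space grid cells give $\Omega(\delta^{d/2})$ for fixed $d$.

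Our features are built from *beamlets*, the dyadic line segments introduced for image analysis by Donoho and Huo [5] and studied in three dimensions by Donoho and Levi [6]. The dictionary is theirs; our contribution is the proof that it yields a near-optimal margin.

### B. Limits on the Margin

Ben-David, Eiron and Simon [7] and Forster [8] showed that some classes of small VC dimension have no embedding with a large margin. Linial and Shraibman [9] characterized the best margin by discrepancy. Our lower bound follows their general method of exhibiting a distribution on which every linear predictor is weak. We know of no earlier determination of this margin exponent for collision detection.

### C. Point–Line Separation

Cohen, Pohoata and Zakharov [10] bounded the size of separated families of point–line pairs, and thereby improved the upper bound in Heilbronn's triangle problem. Logunov and Zakharov [11] gave the first construction that beats the trivial one by a polynomial factor. Pohoata [12] then matched the exponent of [10] using number fields. We use [10] and [12] only to evaluate our bounds.

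## III. Algorithmic Background

### A. Margins and Support Vector Machines

A *feature map* $\phi$ sends each input into the unit ball of a real Hilbert space. Given labels $f\in\{-1,+1\}$, it has *margin* $\gamma$ on a set $S$ if there are $\alpha$ with $\|\alpha\|\le1$ and $\alpha_0\in\mathbb R$ such that
$$f(q)\,(\alpha\cdot\phi(q)+\alpha_0)\ge\gamma\qquad\text{for all }q\in S.$$
Hard-SVM returns the separator of largest margin on its sample. If $m$ samples are drawn independently from a distribution on such a set $S$, then with probability at least $1-\xi$ its error is [13]
$$O\!\left(\frac{\gamma^{-2}+\log(1/\xi)}{m}\right).\tag{1}$$

### B. The Minimal Distance Problem

For $0<\rho\le1$, let $P(\rho)$ be the largest number of pairs $(\ell_i,x_i)$ with $\ell_i(x)=a_ix+b_i$, $\;a_i,b_i\in[-1,1]$ and $x_i\in[0,1]$, such that
$$|\ell_j(x_i)-\ell_i(x_i)|\ge\rho\qquad\text{for all }i\ne j.$$
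Thus each line has a marked point that all other lines avoid. Write $\Lambda(\rho)=P(\rho)/\rho^2$.

Two results on incident point–line pairs $p_i\in\ell_i$, with $p_i\in[0,1]^2$, determine the growth of $P$.

- For every $\eta>0$, any $n\ge2$ pairs have $\operatorname{dist}(p_i,\ell_j)=O_\eta(n^{-2/3+\eta})$ for some $i\ne j$ [10, Cor. 1.2].
- For arbitrarily large $D$ and all large $M$, there are $\Omega_D(M^{3D-2})$ pairs with all these distances at least $(3M^2)^{-D}$ [12].

At least half of any family of lines have slope in $[-1,1]$, possibly after exchanging the axes. For these lines, vertical and Euclidean distances are comparable. Rescaling by constants therefore gives
$$P(\rho)=\rho^{-3/2+o(1)},\qquad \Lambda(\rho)=\rho^{-7/2+o(1)}.\tag{2}$$

## IV. Theoretical Framework

### A. Definitions

The C-space is $\mathcal X=[0,1]^d$. At configuration $q$ the robot occupies a compact set $R(q)\subset\mathbb R^3$. For a closed obstacle set $O$, put $f_O(q)=+1$ if $R(q)$ meets $O$, and $f_O(q)=-1$ otherwise. We consider only collisions with obstacles. Let $\mathbb B$ be the closed unit ball of $\mathbb R^3$. Logarithms are to base two.

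**Definition 1 (Clearance).** As in [1], the *$\delta$-interior* $\mathcal X_O^\delta$ consists of the configurations at distance at least $\delta$ from all configurations with the opposite label. Its workspace counterpart $\mathcal W_O^\delta$ consists of all forbidden configurations, together with those satisfying $\operatorname{dist}(R(q),O)\ge\delta$.

**Definition 2 (Polyhedral robot).** A robot is *polyhedral with $L$ parts* if
$$R(q)=\bigcup_{i=1}^L\big(\sigma_i(q)+r_i\mathbb B\big).$$
Here $r_i\in[0,1]$ is fixed, and $\sigma_i(q)$ is the convex hull of four points of $\mathbb B$, not necessarily distinct, that depend measurably on $q$. The robot has a *floating base* if $R(q)=\beta\,(q_1,q_2,q_3)+R_0(q_4,\dots,q_d)$ for some $\beta\in(0,1]$.

This covers triangle meshes, solid polyhedra, spheres and capsules, with any joints. Aerial manipulators and arms on three-axis gantries have floating bases.

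**Definition 3 (Rod).** A robot *carries a rod* if there are open sets $\mathcal U\subset(0,1)^d$ and $\Omega\subset\mathbb R^3$, and a $C^1$ map $q\mapsto\ell_q$ from $\mathcal U$ to the four-dimensional manifold of lines, such that:

- $R(q)\cap\Omega=\ell_q\cap\Omega$ for all $q\in\mathcal U$;
- the map has rank four at some $q_0$ whose line meets $\Omega$.

Examples are a free-flying segment, and a six-joint arm that holds a protruding needle and has a nonsingular configuration.

### B. Theorems

Our first theorem is the construction.

**Theorem 1 (Attainable margin).** *Consider a polyhedral robot with $L$ parts, and let $0<\delta\le1/2$.*

*(i) There is a finite-dimensional feature map that, for every $O$, has margin at least*
$$\frac{c\,\delta}{L\sqrt{P(\delta)}\,\log^6(1/\delta)}$$
*on $\mathcal W_O^\delta$. The constant $c>0$ is absolute.*

*(ii) If the robot has a floating base, the same statement holds for $\mathcal X_O^\delta$, with $c$ depending only on $\beta$.*

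*Proof sketch.* Start with one line. Its features are the beamlets that it follows, at all dyadic lengths. A separator comes from a fractional cover of the colliding lines by beamlets that touch obstacles, where a beamlet of length $2^{-j}$ costs $2^j$.

We bound the cost of the cover by duality. Sort the lines into $O(\delta^{-2})$ planes chosen at random. In each plane, at most $P(\delta)$ lines can avoid one another's collision points, so many pairs of lines must nearly meet at such points. The dual constraints allow few such pairs. Affine maps then transfer the bound from lines to boxes, and a simplex is covered by polylogarithmically many boxes. ∎

The second theorem matches this bound. Its feature map may depend on the robot and on $\delta$, and may have infinite dimension.

**Theorem 2 (Unattainable margin).** *For every robot that carries a rod, there are $C,\delta_0>0$ with the following property. For every $\delta<\delta_0$ and every feature map $\phi$, there are a polyhedral obstacle set $O$ and a finitely supported distribution on $\mathcal X_O^\delta\cap\mathcal W_O^\delta$ such that*
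$$\mathbb E f_O(q)=0,\qquad \big\|\mathbb E\,f_O(q)\phi(q)\big\|\le\frac{C\delta}{\sqrt{P(\delta)}}.$$
*In particular, the margin of $\phi$ on that set is at most $C\delta/\sqrt{P(\delta)}$.*

*Proof sketch.* Translate an extremal planar family at random. Above each marked point, erect a column of about $1/\delta$ small obstacles, each in one of two adjacent positions. This hides about $P(\delta)/\delta$ independent bits, which bounds $\gamma^2$ by $O(\delta/P(\delta))$.

A second factor $\delta$ arises because the features of a rod cannot know where along the rod its obstacle lies. The smoothing property of the Radon transform quantifies this loss. ∎

Let $\gamma^*(\delta)$ be the supremum of the margins that a single feature map can guarantee on $\mathcal X_O^\delta$ for all $O$. The two theorems and Eq. (2) give the following.

**Corollary 1.** *For every floating-base polyhedral robot that carries a rod,*
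$$\gamma^*(\delta)=\delta^{7/4+o(1)}\qquad(\delta\to0).$$
*With $\mathcal W_O^\delta$ in place of $\mathcal X_O^\delta$, no floating base is needed.*

### C. Discussion

The proofs of Thms. 1 and 2 do not use Eq. (2). They show that the optimal margin of a rod in space and the planar function $P$ determine each other up to logarithmic factors.

The features of Thm. 1 are sparse. There are $O(L\delta^{-4}\log^3(1/\delta))$ coordinates, of which $O(L\delta^{-1}\log^3(1/\delta))$ are nonzero at any configuration. Unlike the features of [1], they require forward kinematics.

Allowing a soft margin does not evade Thm. 2. On its distribution, every affine predictor $w\cdot\phi+w_0$ has expected hinge loss at least $1-C\|w\|\delta/\sqrt{P(\delta)}$.

## V. LCD with Statistical Guarantees

Substituting Thm. 1 and Eq. (2) into Eq. (1) gives a sample bound whose exponent is independent of $d$.

**Corollary 2.** *Fix $\eta>0$ and a polyhedral robot with $L$ parts. For any distribution on $\mathcal W_O^\delta$, Hard-SVM with the features of Thm. 1 has error at most $\varepsilon$, with probability at least $1-\xi$, after*
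$$O_\eta\!\left(\frac{L^2\delta^{-7/2-\eta}+\log(1/\xi)}{\varepsilon}\right)$$
*samples. For a floating base the same holds on $\mathcal X_O^\delta$, with a constant that also depends on $\beta$.*

The workspace version extends to any distribution $\mathcal D$ on all of $\mathcal X$. A free configuration has positive distance from $O$, so $\mathcal D(\mathcal W_O^\delta)\ge1-\varepsilon/2$ for all small enough $\delta$. Given such a $\delta$, discard the samples outside $\mathcal W_O^\delta$, which takes one distance query each, and train to error $\varepsilon/2$. The total error is then at most $\varepsilon$.

For robots that carry a rod, Thm. 2 shows that no choice of features lowers the exponent $7/2$ in a bound proportional to $\gamma^{-2}$. This is a limit of margin bounds, and not of learning. Indeed, divide $2\mathbb B$ into $O(\delta^{-3})$ voxels of diameter less than $\delta$. Replacing $O$ by the voxels that it meets preserves all labels on $\mathcal W_O^\delta$. The standard bound for finite classes [15] then shows that $O((\delta^{-3}+\log(1/\xi))/\varepsilon)$ samples suffice. Even with optimal features, the route from clearance through margin loses a factor $\delta^{-1/2+o(1)}$.

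## VI. Conclusion and Future Work

For floating-base polyhedral robots, the margin exponent of [1] can be lowered from a multiple of $d$ to $7/4$, and in the worst case no further. Our constants are large, and we make no claim about practical performance.

Two cases remain open. The first is a fixed base with clearance measured in C-space. Near a singular configuration this gives little clearance in the workspace, so Thm. 1(i) does not directly apply. The second is the best exponent for a fixed robot all of whose links are thick. Thm. 1 applies to such robots, but Thm. 2 does not.

## Appendix

### A. Preliminaries

**Lemma 1 (Scaling).** *For $\rho,t\in(0,1]$, we have $P(\rho/2)\le4P(\rho)$ and $P(t\rho)\ge P(\rho)/(6t)$.*

*Proof.* Split the parameter square $[-1,1]^2$ into four unit squares. For the lines in one square, subtract the central line and multiply by two. This doubles the separation and proves the first claim.

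For the second, replace each $\ell_i$ by the lines $t\ell_i+5tm$, for integers $|m|\le(1-t)/(5t)$. Their parameters lie in $[-1,1]^2$. Lines with different $m$ differ by at least $t$ on $[0,1]$. The number of values of $m$ is at least $\max\{1,(1-t)/(5t)\}\ge1/(6t)$. ∎

Since $P$ is nonincreasing, changing $\rho$ by a constant factor changes $P(\rho)$ and $\Lambda(\rho)$ by at most a constant factor.

We also use the Motzkin–Straus inequality [14]. If a graph has independence number at most $A$, and its vertices have weights $u_v\ge0$ with sum $U$, then
$$\sum_vu_v^2+2\sum_{\text{edges }vv'}u_vu_{v'}\ge U^2/A.\tag{3}$$

In both proofs below, a line is the graph of a map $\ell(x)=ax+b$ with $a,b\in\mathbb R^2$. Its components are $\ell_1$ and $\ell_2$, except that $\ell_i$ in Appendix C indexes a planar family.

### B. Proof of Thm. 1

A *test* is a pair of sets $E\subset E^+\subset\mathbb R^3$. A family of tests has *cost at most $\Gamma$* if it admits a finite-dimensional feature map $\psi$ with the following property. For every $O\subset\mathbb R^3$ there is a vector $w$ with $\|w\|^2\le\Gamma$ such that, on every test,

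- $w\cdot\psi\ge0$;
- $w\cdot\psi\ge1$ if $O$ meets $E$;
- $w\cdot\psi=0$ if $O$ misses $E^+$.

Cost is invariant under invertible affine maps. It does not increase when $E$ shrinks or $E^+$ grows. The cost of a union of families is at most the sum of their costs, as we may give each family its own block of coordinates.

#### Step 1: Tubes

Let $\rho=2^{-k}$ with $k\ge0$ an integer. Let $\mathcal G$ be the set of lines whose four parameters lie in $[-1,1]\cap\rho\mathbb Z$. Put
$$T_\ell(r)=\{(x,p):x\in[0,1],\ \|p-\ell(x)\|_\infty\le r\}.$$

**Lemma 2.** *The tests $(T_\ell(\rho),T_\ell(9\rho))$, for $\ell\in\mathcal G$, have cost $O((k+1)^2\Lambda(\rho))$.*

*Proof.* A *beamlet* of level $j\in\{0,\dots,k\}$ is an affine map $e:I\to\mathbb R^2$, where $I\subset[0,1]$ is a closed dyadic interval of length $2^{-j}$ and both endpoint values lie in $\rho\mathbb Z^2$. Write $j(e)$ for its level. A line *follows* $e$ if $\|\ell-e\|_\infty\le7\rho$ throughout $I$. We keep only the $O(\rho^{-4})$ beamlets followed by some line of $\mathcal G$.

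Each line follows at most $15^4\,2^j$ beamlets of level $j$. So, with $Z^2=15^4(k+1)$, the vector
$$\psi_e(\ell)=Z^{-1}\,2^{-j(e)/2}\;\mathbf 1[\ell\text{ follows }e]$$
has norm at most one.

Fix $O$. Call $e$ *blocked* if some $(x,p)\in O$ has $x\in I$ and $\|p-e(x)\|_\infty\le2\rho$. If $\ell$ follows a blocked beamlet, then $O$ meets $T_\ell(9\rho)$.

Let $\mathcal F$ be the set of $\ell\in\mathcal G$ for which $O$ meets $T_\ell(\rho)$. For each such line, fix a point of the intersection and let $x_\ell$ be its first coordinate. Define $e_j(\ell)$ by taking a level-$j$ interval that contains $x_\ell$ and rounding the values of $\ell$ at its endpoints. This beamlet is within $\rho/2$ of $\ell$, so it is blocked and $\ell$ follows it.

*The covering program.* Give the blocked beamlets weights $t_e\ge0$, and minimize $\sum_e2^{j(e)}t_e$ subject to
$$\sum_{e\text{ followed by }\ell}t_e\ge1\qquad(\ell\in\mathcal F).$$
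The program is feasible, and an optimal solution has all $t_e\le1$. Put $w_e=Z\,2^{j(e)/2}t_e$ on blocked beamlets and $w_e=0$ elsewhere. This vector satisfies the three required conditions, and $\|w\|^2$ is at most $Z^2$ times the optimum.

By duality, it suffices to prove
$$U:=\sum_{\ell\in\mathcal F}u_\ell\le100(k+1)\Lambda(\rho)$$
for all weights $u_\ell\ge0$ satisfying
$$\sum_{\ell\in\mathcal F\text{ following }e}u_\ell\le2^{j(e)}\qquad\text{for every blocked }e.\tag{4}$$

*There are many close pairs.* For $\lambda\in[0,1]$, assign to $\ell$ the class
$$\Big(\big\lfloor(a_2-\lambda a_1)/\rho\big\rfloor,\ \big\lfloor(b_2-\lambda b_1)/\rho\big\rfloor\Big).$$
There are at most $25\rho^{-2}$ classes. For $\ell,\ell'\in\mathcal F$, write $\ell\to\ell'$ if they have the same class and $|\ell'_1(x_\ell)-\ell_1(x_\ell)|<\rho$. In particular, $\ell\to\ell$.

Consider lines of one class with no arrow between distinct members. Their pairs $(\ell_1,x_\ell)$ form a planar family as in Sec. III-B, so there are at most $P(\rho)$ of them. Hence the undirected graph of arrows has independence number at most $25\Lambda(\rho)$. By Eq. (3), for every $\lambda$,
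$$\sum_{\ell\to\ell'}u_\ell u_{\ell'}\ge\frac{U^2}{50\Lambda(\rho)}.\tag{5}$$
(A similar passage from an extremal bound to a count appears in [10, Cor. 1.3].)

*There are few close pairs.* Fix $\ell$ and $\ell'$, and write $\Delta=\ell'-\ell$, with parameters $\Delta a,\Delta b$. Let $j\ge0$ be the least integer with $|\Delta a_1|\le2^{j+1}\rho$. Then $j\le k$, and $j$ does not depend on $\lambda$.

Suppose $\ell\to\ell'$ for some $\lambda$. Then
$$|\Delta a_2-\lambda\Delta a_1|<\rho,\qquad|\Delta b_2-\lambda\Delta b_1|<\rho,\qquad|\Delta_1(x_\ell)|<\rho.$$
These give $\|\Delta(x_\ell)\|_\infty\le3\rho$ and $\|\Delta a\|_\infty\le(2^{j+1}+1)\rho$. Thus $\|\Delta\|_\infty\le6\rho$ on the interval of $e_j(\ell)$, and so $\ell'$ follows $e_j(\ell)$.

Now choose $\lambda$ uniformly. The probability of $\ell\to\ell'$ is at most $2^{1-j}$. This is trivial for $j=0$. For $j\ge1$ we have $|\Delta a_1|>2^j\rho$, so the first inequality above confines $\lambda$ to an interval of length at most $2^{1-j}$.

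Grouping the lines $\ell'$ by $j$ and applying Eq. (4) to $e_j(\ell)$, we get, for each $\ell$,
$$\mathbb E_\lambda\sum_{\ell':\,\ell\to\ell'}u_{\ell'}\le\sum_{j=0}^k2^{1-j}\,2^j=2(k+1).$$
The left side of Eq. (5) therefore has expectation at most $2(k+1)U$. This proves the bound on $U$. ∎

#### Step 2: Boxes

Write $K*B$ for the dilation of a box $B$ by the factor $K$ about its center.

**Lemma 3.** *Let $0<\tau\le1/2$. Consider all rectangular boxes $B$, in any orientation, with center in $\mathbb B$ and with half-sides that are powers of two in $[\tau,1]$. The tests $(B,80*B)$ have cost $O(\Lambda(\tau)\log^5(1/\tau))$.*

*Proof.* There are $O(\log^3(1/\tau))$ choices of half-sides $s_1\ge s_2\ge s_3$. Fix one, and put
$$\rho=s_2/s_1,\qquad t=s_3/s_2,\qquad D=\operatorname{diag}(s_1,s_1,s_1t).$$
A box of this shape is $B=o+QD\operatorname{diag}(1,\rho,\rho)[-1,1]^3$, with $Q$ orthogonal.

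*Grouping the boxes.* Partition the orthogonal group into $O(t^{-2})$ sets on which $Q$ varies by at most $1/10$ in operator norm and its third column varies by at most $t/10$. Choose a representative $Q_0$ in each set. Next choose $o_0$ in the lattice $\frac15Q_0D\mathbb Z^3$ so that the map
$$\Phi(v)=D^{-1}Q_0^T(v-o_0)$$
satisfies $\|\Phi(o)\|_\infty\le1/10$. For each $Q_0$, this requires $O(1/\det D)$ values of $o_0$. The total number of maps $\Phi$ is therefore
$$O\big((s_1t)^{-3}\big)=O\big((\rho/s_3)^3\big).$$

The entries of $Q_0^TQ-I$ have size at most $1/10$, and those in positions $(3,1)$ and $(3,2)$ have size at most $t/10$. So $N=D^{-1}Q_0^TQD$ is entrywise within $1/10$ of the identity. In particular $\|N^{-1}\|_{\infty\to\infty}\le2$, and
$$\Phi(B)=\Phi(o)+N\operatorname{diag}(1,\rho,\rho)[-1,1]^3.$$

*Comparing with a tube.* Let $v$ be the first column of $N$. The axis $\Phi(o)+\mathbb Rv$ is a graph $p=m(x)$, with slopes of size at most $1/9$ and with $\|m(\pm2)\|_\infty\le1/3$. Every point $(x,p)\in\Phi(B)$ satisfies $|x|\le2$ and $\|p-m(x)\|_\infty\le2\rho$.

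Apply $\Psi(x,p)=((x+2)/4,\ p/4)$. Round the values of the transformed axis at $0$ and $1$ to the nearest points of $\rho\mathbb Z^2$. The result is a line $\ell\in\mathcal G$ within $\rho/2$ of that axis on $[0,1]$. Hence $\Psi\Phi(B)\subset T_\ell(\rho)$.

Conversely, a point of $\Psi^{-1}(T_\ell(9\rho))$ has the form $\Phi(o)+\theta v+\rho g$ with $|\theta|\le3$ and $\|g\|_\infty\le38$. Since $\|N^{-1}g\|_\infty\le76$, this point lies in $\Phi(80*B)$.

*Adding the costs.* By Lemma 2, the boxes that share a map $\Phi$ have cost $O(\Lambda(\rho)\log^2(1/\tau))$. Finally, $\rho\ge\tau$, so Lemma 1 gives $\rho P(\rho)\le6\tau P(\tau)$. Consequently
$$(\rho/s_3)^3\Lambda(\rho)=s_3^{-3}\rho P(\rho)\le6\Lambda(\tau).$$
Summing over the shapes completes the proof. ∎

#### Step 3: Simplices

**Lemma 4.** *Let $\kappa=1/4800$ and $0<\delta\le1/2$. Every simplex $\sigma\subset\mathbb B$, possibly degenerate, is covered by $J=O(\log^3(1/\delta))$ boxes as in Lemma 3 with $\tau=\kappa\delta$. Every point of their $80$-fold dilations is at distance less than $\delta$ from $\sigma$.*

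*Proof.* Divide $[0,1]$ at the points $\delta((1+\kappa)^i-1)$. This gives $O(\log(1/\delta))$ intervals, and one with left endpoint $m$ has length at most $\kappa(m+\delta)$.

Every point of $\sigma$ has a barycentric coordinate of at least $1/4$. After choosing one of four labelings of the vertices, it can be written as
$$v_0+\sum_{i=1}^3\mu_i(v_i-v_0),\qquad\mu_i\ge0,\quad\sum_i\mu_i\le3/4.$$
Let $m_i$ be the left endpoint of the interval containing $\mu_i$. The point lies in $o+S$, where
$$o=v_0+\sum_im_i(v_i-v_0)\in\sigma,$$
$$S=\Big\{\sum_i\theta_i\kappa(m_i+\delta)(v_i-v_0):|\theta_i|\le1\Big\}+\kappa\delta\,\mathbb B.$$
There are $O(\log^3(1/\delta))$ such sets.

By John's theorem, some centered ellipsoid lies between $S$ and $\sqrt3S$. Take its bounding box along its axes and round the half-sides up to powers of two. This gives a box $B_0$ with $S\subset B_0\subset6S$. Its half-sides lie between $\kappa\delta$ and $30\kappa<1$. We use the box $B=o+B_0$.

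Since $480\kappa=1/10$, every point of $80*B$ is within $\delta/10$ of a point $v_0+\sum_i\mu_i'(v_i-v_0)$ with $|\mu_i'-m_i|\le(m_i+\delta)/10$. These coefficients satisfy
$$\mu_i'\ge-\delta/10,\qquad\sum_i\max(\mu_i',0)\le\tfrac34+\tfrac1{10}\big(\tfrac34+\tfrac32\big)<1.$$
Replacing the negative ones by zero yields a point of $\sigma$, and moves the point by at most $0.6\delta$. So $80*B$ lies within $0.7\delta$ of $\sigma$. ∎

The same boxes remain valid if the vertices move by at most $\kappa\delta$. Finitely many covers therefore suffice, and we choose them as a piecewise-constant function of the vertices.

#### Step 4: The robot

Let $\psi$ and $\Gamma=O(\Lambda(\delta)\log^5(1/\delta))$ be the feature map and cost bound from Lemma 3 with $\tau=\kappa\delta$. Let $\mathcal B_i(q)$ be the cover of $\sigma_i(q)$, which has at most $J$ boxes. Define
$$\phi(q)=\frac1{J\sqrt L}\Big(\sum_{B\in\mathcal B_i(q)}\psi(B)\Big)_{i=1}^L,$$
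so that $\|\phi(q)\|\le1$.

Given $O$, let $w_i$ be the vector provided for the inflated obstacle set $O+r_i\mathbb B$. Put $w=J\sqrt L\,(w_1,\dots,w_L)$. Then $\|w\|\le LJ\sqrt\Gamma$, and $w\cdot\phi(q)$ is the sum of the nonnegative terms $w_i\cdot\psi(B)$.

If $q$ is forbidden, one of these terms is at least one. If $\operatorname{dist}(R(q),O)\ge\delta$, all of them vanish. Thresholding at $1/2$ gives margin at least $1/(2LJ\sqrt\Gamma)$, which proves (i).

For (ii), let $q\in\mathcal X_O^\delta$. Obtain $\bar q$ by clamping the first three coordinates of $q$ to $[\delta/4,1-\delta/4]$. Any change of length at most $\delta/4$ in those coordinates of $\bar q$ stays in $\mathcal X$, at distance at most $(\sqrt3+1)\delta/4<\delta$ from $q$. It therefore preserves the label of $q$.

Such changes realize every translation of the robot of length at most $\beta\delta/4$. Hence $\bar q$ has the label of $q$ and lies in $\mathcal W_O^{\beta\delta/4}$. Apply the map from (i), at scale $\beta\delta/4$, to $\bar q$, and use Lemma 1. ∎

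### C. Proof of Thm. 2

*Coordinates.* Fix a small closed ball $\mathcal K\subset\mathcal U$ centered at $q_0$. By the rank condition, its lines fill a neighborhood of $\ell_{q_0}$. Choose affine coordinates $(x,y,z)$ in which $\ell_{q_0}$ is the $x$-axis and the origin lies in $\Omega$. By taking the unit of $x$ small, and then those of $y$ and $z$ small, we ensure that:

- $[-1,3]\times[-4,4]^2\subset\Omega$;
- every line with $(a_1,b_1,a_2,b_2)\in[-3,3]^4$ equals $\ell_q$ for some $q\in\mathcal K$.

We measure the distance between lines by $\max_{x\in[-1,3]}\|\ell(x)-\ell'(x)\|_\infty$.

Set $\rho=C_0\delta$ and $h=10\rho$. For a large enough constant $C_0$ and all small $\delta$, two further properties hold. First, moving $q\in\mathcal K$ by at most $\delta$ keeps it in $\mathcal U$ and moves its line by at most $\rho/2$. Second, points at $\ell_\infty$-distance at least $\rho$ in the new coordinates are at true distance at least $\delta$.

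Divide $[-3,3]^4$ into finitely many small cells. Assign to each line $\ell$ a configuration $\mathbf q(\ell)\in\mathcal K$, constant on each cell, whose line is within $\rho/2$ of $\ell$. Put $F(\ell)=\phi(\mathbf q(\ell))$, and extend $F$ by zero outside $[-3,3]^4$. Thus $F$ is measurable, takes finitely many values, and satisfies $\|F\|\le1$.

*Obstacles.* Take a planar family $(\ell_i,x_i)$ of size $n=P(h)$ and separation $h$, and write $\ell_i(x)=A_ix+B_i$. Let $M=\lfloor1/(2h)\rfloor\ge1/(4h)$. Choose $(s_1,s_2,s_3)$ uniformly in $[0,1]^3$. For $1\le i\le n$ and $1\le m\le M$, put
$$X_i=x_i+s_1,\qquad Y_i=\ell_i(x_i)+s_2,\qquad Z_m=s_3+(2m-1)h.$$

Each pair $(i,m)$ has a lower *site* $(X_i,Y_i,Z_m)$ and an upper site $(X_i,Y_i,Z_m+h)$. Choose independent uniform signs $\epsilon_{i,m}$. Occupy the upper site if $\epsilon_{i,m}=+1$, and the lower site otherwise. Let $O$ be the union of the cubes of half-side $2\rho$ centered at the occupied sites.

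*The distribution.* Choose a site $(X_i,Y_i,Z)$ uniformly, and choose $a\in[0,1]$ uniformly. Let $\ell$ be the line
$$y=\ell_i(x-s_1)+s_2,\qquad z=Z+a(x-X_i),$$
and output $q=\mathbf q(\ell)$. The parameters of $\ell$ lie in $[-3,3]^4$, and its slopes have size at most one.

The line $\ell$ passes through the chosen site. For any other site $(X',Y',Z')$, we have
$$\|\ell(X')-(Y',Z')\|_\infty\ge10\rho.$$
For a site with a different index $i$, this follows from the planar separation. For a site with the same index, it follows from the spacing of the heights.

Every configuration within $\delta$ of $q$ has a line within $\rho$ of $\ell$. That line meets the cube of half-side $2\rho$ about the chosen site. It misses the cube of half-side $3\rho$ about every other site, because meeting it would bound the distance above by $3\rho+\rho+3\rho<10\rho$. All these cubes lie in $\Omega$, where the robot coincides with its line.

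It follows that $q\in\mathcal X_O^\delta\cap\mathcal W_O^\delta$, and that $q$ is forbidden exactly when its site is occupied. In particular, $\mathbb E_qf_O(q)=0$.

*Averaging over the signs.* Define
$$V_{a_1,b_1}(x,z)=\int_0^1F(a_1,b_1,a,z-ax)\,da.$$
With $(a_1,b_1)=(A_i,\ B_i-A_is_1+s_2)$, put
$$D_{i,m}=V_{a_1,b_1}(X_i,Z_m+h)-V_{a_1,b_1}(X_i,Z_m).$$
Then
$$\mathbb E_q\,f_O(q)\phi(q)=\frac1{2nM}\sum_{i,m}\epsilon_{i,m}D_{i,m}.$$
The vectors $D_{i,m}$ do not depend on the signs, so
$$\mathbb E_{s,\epsilon}\big\|\mathbb E_q\,f_O(q)\phi(q)\big\|^2=\frac1{4n^2M^2}\sum_{i,m}\mathbb E_s\|D_{i,m}\|^2.\tag{6}$$

*Averaging over the translation.* We use the classical Fourier-slice computation for the Radon transform. Fix $(a_1,b_1)$, and write $V=V_{a_1,b_1}$ and
$$G(a,b)=\mathbf 1_{[0,1]}(a)\,F(a_1,b_1,a,b).$$
Then $\|G\|_{L^2}^2\le6$. The Fourier transform of $V(x,\cdot)$ at frequency $\zeta$ is $\widehat G(x\zeta,\zeta)$. Apply Plancherel's theorem, substitute $\omega=x\zeta$, and use $|e^{ih\zeta}-1|^2\le2h|\zeta|$:
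$$\begin{aligned}
\iint\|V(x,z+h)-V(x,z)\|^2\,dz\,dx
&=\frac1{2\pi}\iint\frac{|e^{ih\zeta}-1|^2}{|\zeta|}\,\|\widehat G(\omega,\zeta)\|^2\,d\omega\,d\zeta\\
&\le4\pi h\,\|G\|_{L^2}^2\ \le\ 24\pi h.
\end{aligned}$$

For fixed $(i,m)$, the map $(s_1,s_2,s_3)\mapsto(X_i,b_1,Z_m)$ is affine with determinant one, and $b_1$ stays in $[-3,3]$. Integrating the last bound over $b_1$ gives $\mathbb E_s\|D_{i,m}\|^2\le144\pi h$.

The quantity in Eq. (6) is therefore at most
$$\frac{36\pi h}{nM}\le\frac{144\pi h^2}{P(h)}=O\!\left(\frac{\delta^2}{P(\delta)}\right),$$
by Lemma 1. Some choice of the translation and the signs attains this bound, and we fix it.

Finally, suppose that $(\alpha,\alpha_0)$ has margin $\gamma$ on $\mathcal X_O^\delta\cap\mathcal W_O^\delta$. Taking expectations and using $\mathbb E_qf_O(q)=0$ gives
$$\gamma\le\alpha\cdot\mathbb E_q\,f_O(q)\phi(q)\le\frac{C\delta}{\sqrt{P(\delta)}}.\qquad∎$$
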